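\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sign}{sign}
\newcommand{\one}{\mathbf{1}}

\title{Exact Penalty Functions for Linear Optimal Control Problems:\\
Universality Theorem and the Limits of Exact Penalisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine which sets can be reached in fixed time by linear time-invariant systems with bounded controls and linear
state constraints. For every $k$ there is a single system $\dot{x} = Ax + Bu$ with $A^2 = 0$ whose constrained
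reachable set runs through \emph{all} compact convex subsets of the $k$-dimensional cube as the initial state moves
along a parabola. Systems with rational data yield precisely the bounded solution sets of computably enumerable
families of rational linear inequalities.

We use this theorem to find the limits of exact penalisation in optimal control. For one linear optimal control
problem, in which only the initial state varies, no fractional power of the penalty term, and no other modulus, is
always exact. For some rational initial state the optimal value is not computable and no computable penalty function
is exact. Exactness of the standard penalty function is $\Sigma^0_2$-complete, hence strictly harder than the halting
problem. Exactness of integral penalty functions is undecidable even under Slater's condition.
\end{abstract}

\section{Introduction}

Exact penalty functions go back to Eremin \cite{Eremin} and Zangwill \cite{Zangwill}, and they are best understood in
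linear programming. If the problem
$$
  \min_{x \in \mathbb{R}^d} \: \langle c, x \rangle \quad \text{subject to} \quad Cx \le b
$$
has a solution, then for all large $\lambda$ it has the same solutions as the unconstrained problem
$$
  \min_{x \in \mathbb{R}^d} \: \langle c, x \rangle + \lambda |(Cx - b)_+|.
$$
Owing to Hoffman's error bound \cite{Hoffman}, no constraint qualification is needed here. Nor is one needed for
problems with analytic data on a compact semianalytic set, if the penalty term is raised to a sufficiently small power
(Warga \cite{Warga}).

Dolgopolik and Fominyh \cite{DF} set out to build a theory of exact penalty functions for optimal control whose
assumptions can be checked in concrete problems. They proved that in free-endpoint problems without state constraints
the differential equation can be penalised exactly under mild assumptions. In the sequel \cite{D2}, Dolgopolik proved
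that for linear systems with convex state constraints the $L^{\infty}$ penalty is exact under Slater's condition, and
that for convex problems integral penalties are exact if the Lagrange multipliers are sufficiently integrable.

These results leave three questions unanswered even for problems with constant matrices, linear constraints and a
linear cost, whose usual discretisations are linear programmes. Can one drop the constraint qualification at the price
of a fractional power, or of some other function of the penalty term? If not, can one at least construct an exact
penalty function for each individual problem? Is there a verifiable condition that is both necessary and sufficient
for the exactness of the standard penalty function?

We answer all three questions in the negative. The answers come from a description of the reachable sets of such
problems, which is the main result of the paper. The reachable set of a discretised problem is a polytope. In
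continuous time, \emph{every} compact convex set is a reachable set, and all convex subsets of a given cube that are
compact arise from one system by varying its initial state (Theorem~\ref{Thm_Main}). For rational data we obtain an
exact characterisation (Corollary~\ref{Cor_Characterisation}), which is a convex counterpart of the theorem that the
Diophantine sets are the computably enumerable ones \cite{Matiyasevich}. Moreover, each enumerated inequality
survives in the control problem with an error that is linear in the violation of the constraints. This allows us to
construct exact penalty functions as well as inexact ones, and so to determine the precise degree of unsolvability of
exactness.

Our problems are continuous linear programmes in the sense of Bellman \cite{Bellman}. For the subclass of separated
programmes, Pullan \cite{Pullan} proved the existence of piecewise analytic solutions, and Shindin and Weiss
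\cite{ShindinWeiss} gave a finite simplex-type algorithm in the case of constant coefficients. Our results show that
for general programmes with constant coefficients no algorithm can even approximate the optimal value to a prescribed
accuracy. The closest undecidability results in the literature concern discrete and unbounded time. Fijalkow et
al.~\cite{Fijalkow} proved that reachability for linear systems is undecidable for certain nonconvex control sets, and
at least as hard as the Positivity Problem for polytopes. L\"{o}fberg \cite{Lofberg} proved that global stability of
linear model predictive control is undecidable. Termination of linear constraint loops from all initial states is
undecidable over the integers \cite{Karimov} and decidable over the reals \cite{RealLoops}.

The proof uses several known ideas. Performing infinitely many steps of a computation in finite time, on a shrinking
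scale, is familiar for hybrid systems \cite{AsarinMaler,Brihaye}, where the switching is part of the model. Our
problems are convex and time-invariant, so the switching has to be forced by linear inequalities. We do this with the
chattering solution of a problem of Fuller type \cite{Fuller,Marchal}. Simulation of machines by piecewise linear
recursions is also classical \cite{SiegelmannSontag}, and the principle that strong discounting makes prescribed
dynamics optimal in a convex problem is known from the work of Boldrin and Montrucchio \cite{BoldrinMontrucchio}. We
use it in the form of an exact penalisation of a recursion. The multipliers solve a backward Volterra equation, as in
\cite[Appendix~B]{DF}.

Section~\ref{Sect_Reachable} contains the main theorem and the characterisation of reachable sets. We apply them to
exact penalty functions in Section~\ref{Sect_Penalty}, and treat strictly feasible and fixed-endpoint problems in
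Section~\ref{Sect_Slater}. The main theorem is proved in Appendix~A, with the help of two lemmas whose proofs occupy
Appendix~B.

\section{Reachable Sets of Linear Systems with State Constraints}
\label{Sect_Reachable}

Throughout the paper $| \cdot |$ is the maximum norm, $\one$ is a vector of ones, and inequalities and positive parts
$(\cdot)_+$ of vectors are taken componentwise. Let $U$ be the set of measurable functions
$u \colon [0, 1] \to [-1, 1]^m$. Consider the system
\begin{equation} \label{System}
  \dot{x}(t) = A x(t) + B u(t), \quad x(0) = x_0 \in \mathbb{R}^d, \quad u \in U,
\end{equation}
with the state constraints
\begin{equation} \label{StateConstr}
  C x(t) \le 0 \quad \forall t \in [0, 1].
\end{equation}
The solution of \eqref{System} is denoted by $x_u$ and is called a \textit{trajectory}. A trajectory is
\textit{feasible} if it satisfies \eqref{StateConstr}. We measure the violation of \eqref{StateConstr} by
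$$
  \nu(x) = \max_{0 \le t \le 1} |(Cx(t))_+|, \qquad \nu_{1/2}(x) = \max_{1/2 \le t \le 1} |(Cx(t))_+| \le \nu(x).
$$
The \textit{reachable set} $\mathcal{R}(x_0)$ consists of the endpoints $x(1)$ of all feasible trajectories. The
projection onto the first $k$ coordinates is denoted by $\pi$.

We need a few notions from computability theory \cite{Soare}. A set is \textit{computably enumerable} (c.e.) if some
program lists its elements. We write $\mathcal{W}_e$, $e \ge 0$, for the set of positive integers listed by the $e$-th
program. A real number is \textit{computable} if a program can approximate it to any prescribed accuracy. It is
\textit{left-c.e.} if it is the limit of a computable non-decreasing sequence of rationals. There are left-c.e.\
numbers in $[0, 1]$ that are not computable \cite{Specker}.

For a family $G$ of affine functions on $\mathbb{R}^k$ with rational coefficients, put
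$$
  K(G) = \big\{ y \in [-1, 1]^k \bigm| g(y) \ge 0 \ \ \forall g \in G \big\}.
$$
By the separation theorem, every compact convex subset of $[-1, 1]^k$ has this form.

\begin{theorem} \label{Thm_Main}
For every $k \ge 1$ there exist rational matrices $A$, $B$, $C$ with $A^2 = 0$, and a curve of initial states
$x_0(a) = x^0 + a x^1 + a^2 x^2$ with rational vectors $x^0, x^1, x^2$, that have the following properties.
\begin{enumerate}
\item For every compact convex set $K \subseteq [-1, 1]^k$ there exist $a \in [-1, 1]$ and
$\overline{x} \in \mathbb{R}^{d - k}$ such that
$$
  \mathcal{R}(x_0(a)) = K \times \{ \overline{x} \}.
$$

\item If $K = K(G)$ for a c.e.\ family $G$, then $a$ can be chosen rational and can be computed from a program listing
$G$. For this $a$ and every $g \in G$ there exists $\kappa_g > 0$ such that all trajectories starting at $x_0(a)$
satisfy
\begin{equation} \label{LinearError}
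  g(\pi x(1)) \ge - \kappa_g \, \nu_{1/2}(x).
\end{equation}
\end{enumerate}
\end{theorem}

We postpone the proof to Appendix~A. The next proposition gives the converse for rational data.

\begin{proposition} \label{Prp_LowerApprox}
Let $A$, $B$, $C$, $x_0$, a vector $c$ and an affine function $g$ be rational, and put
$$
  J(u) = \int_0^1 \langle c, u(t) \rangle \, dt + g(x_u(1)), \qquad
  m_n = \min_{u \in U} \big( J(u) + n \nu(x_u) \big).
$$
Then $m_n$ can be computed to any accuracy from the data and $n$. The sequence $m_n$ is non-decreasing and tends to the
minimum of $J$ over feasible trajectories, or to $+ \infty$ if there are none.
\end{proposition}

\begin{proof}
With $V(t) = \int_0^t u(\tau) \, d\tau$ one has
$$
  x_u(t) = e^{At} x_0 + B V(t) + \int_0^t A e^{A(t - \tau)} B V(\tau) \, d \tau.
$$
Thus $J$ and $\nu$ are Lipschitz functions of $V$ in the uniform norm, with constants computable from the data. The
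function $V$ ranges over the compact set of $1$-Lipschitz functions vanishing at zero, and this set has explicit finite
$\varepsilon$-nets of piecewise affine functions with rational data. Hence the minima are attained and $m_n$ is
computable.

Clearly, $m_n$ is non-decreasing and does not exceed the constrained minimum. If the sequence is bounded, then
$\nu \to 0$ along the minimisers, because $J$ is bounded. Any cluster point of the corresponding functions $V$ then
gives a feasible trajectory with $J \le \lim m_n$.
\end{proof}

The same compactness argument shows that for arbitrary real data the convex set $\mathcal{R}(x_0)$ is compact, and
that $J$ attains its minimum over feasible trajectories whenever they exist.

\begin{corollary} \label{Cor_Characterisation}
A set $K \subset \mathbb{R}^k$ equals $\pi \mathcal{R}(x_0)$ for some rational $A$, $B$, $C$, $x_0$ if and only if it
is bounded and is the solution set of a c.e.\ family of non-strict linear inequalities with rational coefficients. In
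that case one can arrange that $A^2 = 0$ and $\mathcal{R}(x_0) = K \times \{ \overline{x} \}$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{Thm_Main} after rescaling the first $k$ coordinates. Conversely, the compact
convex set $\pi \mathcal{R}(x_0)$ is the solution set of the inequalities $g \ge 0$, where $g$ runs through the
rational affine functions that are positive on it. Apply Proposition~\ref{Prp_LowerApprox} to $J(u) = g(\pi x_u(1))$.
It shows that $g$ is such a function exactly when $m_n > 0$ for some $n$. Hence these functions can be listed.
\end{proof}

\begin{remark}
Let $f \colon [-1, 1]^k \to [-1, 1] \cup \{ + \infty \}$ be convex and lower semicontinuous. Apply
Theorem~\ref{Thm_Main} in dimension $k + 1$ to the set $\{ (y, s) \mid f(y) \le s \le 1 \}$. Then $f(y)$ is the least
value of $x_{k + 1}(1)$ over the feasible trajectories whose first $k$ coordinates end at $y$. Thus all such functions
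are value functions of one linear optimal control problem, for suitable initial states.
\end{remark}

\begin{remark} \label{Rem_Terminal}
Affine and terminal constraints fit into the form \eqref{System}--\eqref{StateConstr}. The functions $1$ and $1 - t$
can be adjoined as state variables, and this preserves the equality $A^2 = 0$. Let $\ell$ be a rational affine function
of the state. Choose an integer $N$ that is a Lipschitz constant of $t \mapsto \ell(x(t))$ for all trajectories
starting in a given bounded set. Then the state constraint
$$
  \ell(x(t)) \le N (1 - t) \quad \forall t \in [0, 1]
$$
holds if and only if $\ell(x(1)) \le 0$. Once it is included in \eqref{StateConstr}, every trajectory satisfies
$\ell(x(1)) \le \nu_{1/2}(x)$. All terminal constraints below are imposed in this way, and an equality is treated as
two inequalities.
\end{remark}

\section{Exact Penalty Functions for Linear Optimal Control Problems}
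\label{Sect_Penalty}

We now turn to the problem
\begin{equation} \label{Problem}
\begin{split}
  &\min \: \mathcal{I}(x, u) = \int_0^1 \langle c, u(t) \rangle \, dt \\
  &\text{subject to } \dot{x} = Ax + Bu, \quad x(0) = x_0, \quad u \in U, \quad Cx(t) \le 0 \ \ \forall t \in [0, 1].
\end{split}
\end{equation}
Denote its optimal value by $\mathcal{I}^*$, and fix $1 \le p < + \infty$. Following \cite{DF,D2}, define
$$
  \mathcal{A} = \big\{ (x, u) \in W^{1, p}(0, 1; \mathbb{R}^d) \times U \bigm| x(0) = x_0 \big\}, \qquad
  \varphi(x, u) = \| \dot{x} - Ax - Bu \|_p + \nu(x).
$$
By the variation of constants formula there exists $\kappa \ge 1$ such that
\begin{equation} \label{Comparison}
  \varphi(x_u, u) = \nu(x_u) \le \kappa \varphi(x, u) \quad \forall (x, u) \in \mathcal{A}.
\end{equation}
A \textit{modulus} is a continuous non-decreasing function $\omega \colon [0, + \infty) \to [0, + \infty)$ that
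vanishes exactly at zero. It is \textit{computable} if one program approximates its values at all positive rationals
to any accuracy. Put
$$
  \Phi^{\omega}_{\lambda} = \mathcal{I} + \lambda \, \omega(\varphi).
$$
The choice $\omega(s) = s$ gives the \textit{standard} penalty function $\Phi_{\lambda}$.

\begin{definition}
Let problem \eqref{Problem} be feasible. We call $\Phi^{\omega}_{\lambda}$ \textit{exact} if
$\Phi^{\omega}_{\lambda} \ge \mathcal{I}^*$ on $\mathcal{A}$ for some $\lambda \ge 0$. The smallest such $\lambda$ is
the \textit{least exact penalty parameter}.
\end{definition}

This agrees with global exactness in the sense of \cite{DF}. Indeed, for any larger $\lambda$ one has
$\Phi^{\omega}_{\lambda} > \mathcal{I}^*$ at all infeasible points, so the minimisers of $\Phi^{\omega}_{\lambda}$ on
$\mathcal{A}$ are precisely the solutions of \eqref{Problem}.

A set belongs to the class $\Sigma^0_2$ if membership in it can be expressed as
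$\exists n \, \forall n' \, R$ with a decidable condition $R$. It is $\Sigma^0_2$\textit{-complete} if, in addition,
every $\Sigma^0_2$ set reduces to it by a computable map. Such a set cannot be decided even with an oracle for the
halting problem, and neither it nor its complement is c.e. The set $\{ e \mid \mathcal{W}_e \text{ is finite} \}$ is
$\Sigma^0_2$-complete \cite[Chapter~IV]{Soare}.

\begin{theorem} \label{Thm_Penalty}
There exist rational $A$, $B$, $C$, $c$ with $A^2 = 0$ and a quadratic curve $x_0(a)$, $a \in [-1, 1]$, with rational
coefficients, such that the following statements hold. Here $(\mathcal{P}_a)$ is problem \eqref{Problem} with
$x_0 = x_0(a)$.
\begin{enumerate}
\item For every modulus $\omega$ there exists $a$ such that $(\mathcal{P}_a)$ is feasible and
$\Phi^{\omega}_{\lambda}$ is not exact.

\item Every left-c.e.\ number $\alpha \in [0, 1]$ is the optimal value of $(\mathcal{P}_a)$ for some rational $a$. If
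$\alpha$ is not computable, then for this $a$ no computable modulus makes $\Phi^{\omega}_{\lambda}$ exact.

\item The set $\mathcal{E}$ of rational $a$ for which $(\mathcal{P}_a)$ is feasible and $\Phi_{\lambda}$ is exact is
$\Sigma^0_2$-complete. No computable function $\mathbb{Q} \to \mathbb{N}$ bounds the least exact penalty parameter on
$\mathcal{E}$.
\end{enumerate}
The first two statements remain true if only the differential equation is penalised and the state constraints are
kept, or vice versa.
\end{theorem}

\begin{proof}
Take the system of Theorem~\ref{Thm_Main} with $k = 2$, and write $y = (y_1, y_2) = \pi x(1)$. Add two scalar controls
$u'$, $u''$ and three scalar states with zero initial values,
$$
  \dot{\gamma}_1 = u', \qquad \dot{\gamma}_2 = u'', \qquad \dot{\gamma}_3 = u''.
$$
Add the terminal constraints $y_1 = \gamma_1(1)$, $y_2 = \gamma_2(1)$ and the state constraint $\gamma_3(t) \le 0$.
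Let $\mathcal{I} = \int_0^1 u'(t) \, dt$.

Suppose that $a$ corresponds to a set $K$ as in Theorem~\ref{Thm_Main}. Any feasible trajectory has $y \in K$,
$y_2 \le 0$ and $\mathcal{I} = y_1$. Conversely, every $y \in K$ with $y_2 \le 0$ is attained with $u' \equiv y_1$ and
$u'' \equiv y_2$. Therefore
$$
  \mathcal{I}^* = \min \{ y_1 \mid y \in K, \ y_2 \le 0 \}.
$$
If $y \in K$ and $y_2 > 0$, the same controls give a trajectory that violates only the constraint $\gamma_3 \le 0$. For
it $\mathcal{I} = y_1$ and $\varphi = y_2$. Replacing its component $\gamma_3$ by zero, we get a pair in $\mathcal{A}$
that satisfies all state constraints and violates only the differential equation, again with $\mathcal{I} = y_1$ and
$\varphi = y_2$. Consequently, whichever of the two groups of constraints is penalised, exactness implies that for some
$\lambda$
\begin{equation} \label{Necessary}
  y_1 + \lambda \omega(y_2) \ge \mathcal{I}^* \quad \forall y \in K \colon y_2 > 0.
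\end{equation}

\textbf{Part 1.} Let $K$ be the convex hull of the points $(- \min\{ 1, \sqrt{\omega(s)} \}, s)$, $s \in [0, 1]$. This
set is compact, and its only point with $y_2 \le 0$ is the origin. So $\mathcal{I}^* = 0$, and \eqref{Necessary} would
give $\lambda \omega(s) \ge \sqrt{\omega(s)}$ for all small $s > 0$, which is impossible.

\textbf{Part 2.} Let $0 \le \alpha_0 \le \alpha_1 \le \ldots$ be a computable sequence of rationals with limit
$\alpha$. Take $K = K(G)$, where $G$ consists of $y_2$ and the functions $y_1 + n y_2 - \alpha_n$, $n \ge 0$. Then $a$
is rational and $\mathcal{I}^* = \alpha$. For $i \ge 1$ put
$$
  b_i = \max_{0 \le n \le i} \Big( \alpha_n - \frac{n}{i} \Big) \in [0, \alpha].
$$
Since $\alpha_n - n / i < 0$ for $n > i$, the point $(b_i, 1 / i)$ belongs to $K$. If $\Phi^{\omega}_{\lambda}$ is
exact, then \eqref{Necessary} gives $b_i \le \alpha \le b_i + \lambda \omega(1 / i)$ for some integer $\lambda$ and
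all $i$. The rationals $b_i$ are computable and $\omega(1 / i) \to 0$. Hence, if $\omega$ is computable, so is
$\alpha$.

\textbf{Part 3.} Let $m_n(a)$ be the numbers from Proposition~\ref{Prp_LowerApprox} for $J = \mathcal{I}$. If
$\Phi_{\lambda} \ge \mathcal{I}^*$, then $m_n(a) = \mathcal{I}^*$ for all $n \ge \lambda$. If
$m_n(a) = \mathcal{I}^*$, then $\Phi_{\kappa n} \ge \mathcal{I}^*$ by \eqref{Comparison}. For an infeasible problem
$m_n(a) \to + \infty$. Thus
\begin{equation} \label{Sigma2}
  a \in \mathcal{E} \iff \exists n \ \forall n' \colon \ m_{n'}(a) \le m_n(a).
\end{equation}
The inequality $m_{n'}(a) \le m_n(a)$ holds exactly when no computation of finite accuracy refutes it. So
$\mathcal{E}$ belongs to $\Sigma^0_2$.

Given $e$, let $G_e$ consist of the functions
$$
  g_i(y) = y_2 + 2^{1 - i} y_1 + 4^{-i}
$$
for all integers $i \ge 0$ such that $\mathcal{W}_e$ has at least $i$ elements. From $e$ one can compute a program
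listing $G_e$, and hence the corresponding rational number $a_e$. Since $g_i(y_1, y_1^2) = (y_1 + 2^{-i})^2$, the set
$K(G_e)$ contains the arc $y_2 = y_1^2$, $|y_1| \le 1$. Also, $g_i(y) \ge 0$ and $y_2 \le 0$ imply
$y_1 \ge - 2^{-i - 1}$.

If $\mathcal{W}_e$ is infinite, then $\mathcal{I}^* = 0$, and \eqref{Necessary} with $\omega(s) = s$ fails at
$y = (- \sqrt{s}, s)$ for small $s$. Thus $a_e \notin \mathcal{E}$.

If $\mathcal{W}_e$ has exactly $n$ elements, then $(- 2^{-n - 1}, 0) \in K(G_e)$ and
$\mathcal{I}^* = - 2^{-n - 1}$. Consider any trajectory, with violation $\nu$. By Remark~\ref{Rem_Terminal} and
\eqref{LinearError},
$$
  \mathcal{I} = \gamma_1(1) \ge y_1 - \nu, \qquad y_2 \le \gamma_3(1) + \nu \le 2 \nu, \qquad
  g_n(y) \ge - \kappa_{g_n} \nu.
$$
Hence $\mathcal{I} \ge \mathcal{I}^* - (1 + 2^{n - 1}(2 + \kappa_{g_n})) \nu$, and $a_e \in \mathcal{E}$ by
\eqref{Comparison}. We have shown that $a_e \in \mathcal{E}$ if and only if $\mathcal{W}_e$ is finite. Therefore
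$\mathcal{E}$ is $\Sigma^0_2$-complete.

Finally, if a computable function $f$ bounded the least exact penalty parameter on $\mathcal{E}$, one could put
$n = f(a)$ in \eqref{Sigma2}. The complement of $\mathcal{E}$ would then be c.e., which is a contradiction.
\end{proof}

\begin{remark}
The obstruction in the second statement does not depend on the form of the penalty function. Let $\Psi$ be any
functional on $\mathcal{A}$ that is continuous in the norm of $W^{1, p} \times L^p$. Suppose that a program can
evaluate it to any accuracy when $x$ is piecewise affine and $u$ is piecewise constant, with rational data. Such pairs
are dense in $\mathcal{A}$, so $\inf \Psi$ is the limit of a computable non-increasing sequence of rationals. A
left-c.e.\ number with this property is computable. Hence $\inf \Psi \ne \alpha$ if $\alpha$ is not computable, and no
variational problem of this kind is equivalent to $(\mathcal{P}_a)$.
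\end{remark}

\begin{remark}
For rational data there is no other obstruction: if $\mathcal{I}^*$ is computable, then some computable modulus gives
an exact penalty function. Indeed, put $\omega(s) = \inf_{n \ge 1} (\mathcal{I}^* - m_n + ns)$. This is a concave
modulus. It is computable, because for $s > 0$ only the indices $n \le 1 + (\mathcal{I}^* - m_1) / s$ matter. By
concavity, \eqref{Comparison} and the definition of $m_n$ one has
$\mathcal{I} + \kappa \omega(\varphi) \ge \mathcal{I} + \omega(\nu(x_u)) \ge \mathcal{I}^*$ on $\mathcal{A}$.
\end{remark}

\begin{remark}
The condition $A^2 = 0$ cannot be strengthened to $A = 0$ in either theorem. If $A = 0$, then replacing a control by
its mean value $\overline{u}$ preserves feasibility, the endpoint and the cost. So the reachable set is a polytope,
and a feasible problem \eqref{Problem} reduces to minimising $\langle c, \overline{u} \rangle$ subject to
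$|\overline{u}| \le 1$ and $C(x_0 + B \overline{u}) \le 0$. Linear programming duality and \eqref{Comparison} then
show that $\Phi_{\lambda}$ is always exact.
\end{remark}

\section{Exact Penalty Functions for Strictly Feasible and Fixed-Endpoint Problems}
\label{Sect_Slater}

Problem \eqref{Problem} satisfies \textit{Slater's condition} if $Cx(t) < 0$ on $[0, 1]$ for some trajectory. In this
case $\Phi_{\lambda}$ is exact \cite{D2}, so the inexact examples above necessarily violate the condition. However,
their feasible sets reappear in the solution sets of strictly feasible problems. This affects the integral penalty
functions
$$
  \Psi_{\lambda}(x, u) = \mathcal{I}(x, u) + \lambda \big( \| \dot{x} - Ax - Bu \|_p + \| (Cx)_+ \|_p \big),
  \qquad 1 \le p < + \infty,
$$
whose exactness is defined in the same way as before.

\begin{theorem} \label{Thm_Slater}
For every $k \ge 1$ there is a problem \eqref{Problem} with rational $A$, $B$, $C$, $c$, $A^2 = 0$, and a quadratic
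curve $x_0(a)$ with rational coefficients, such that Slater's condition holds for all $a \in [-1, 1]$. From a program
listing a family $G$ one can compute a rational $a \in [-1, 1]$ with the following properties.
\begin{enumerate}
\item If $K(G) \ne \emptyset$, then the points $\pi x(1)$ of optimal trajectories form the set $K(G)$, and
$\Psi_{\lambda}$ is exact.

\item If $K(G) = \emptyset$, then $\Psi_{\lambda}$ is not exact.
\end{enumerate}
In particular, the set of rational $a$ for which $\Psi_{\lambda}$ is exact is not c.e.
\end{theorem}

\begin{proof}
Add the functions $1 \pm y_i$ to $G$, and take the system and the number $a$ from Theorem~\ref{Thm_Main}. By
\eqref{LinearError}, every trajectory with $\nu_{1/2}(x) = 0$ has $\pi x(1) \in K(G)$. Choose an integer $N$ such that
$|Cx(t)| < N$ for all trajectories, all $t$ and all $a \in [-1, 1]$. Add scalar controls $u'$, $u''$ and the states
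$$
  \dot{s} = 2 N u', \quad s(0) = N, \qquad \dot{\gamma} = s - \frac{N}{4} - N (1 + u''), \quad \gamma(0) = 0.
$$
Let $\mathcal{I} = \int_0^1 u''(t) \, dt$, and replace the state constraints by
$$
  Cx(t) \le s(t) \one, \qquad s(t) \ge 0, \qquad \gamma(t) \le 5 N (1 - t).
$$
All these inequalities are strict if $u' \equiv 0$ and $u'' \equiv 1$. Since $|\dot{\gamma}| \le 4N$, the last
constraint is equivalent to $\gamma(1) \le 0$, that is, to
$$
  N (1 + \mathcal{I}) \ge \int_0^1 s(t) \, dt - \frac{N}{4}.
$$
Every feasible trajectory has $s(t) \ge N(1 - 2t)_+$, and the integral of this lower bound is $N / 4$. So the value
$\mathcal{I} = -1$ can be attained with a trajectory $x$ of the original system exactly when
$Cx(t) \le N (1 - 2t)_+ \one$ on $[0, 1]$. This inequality holds if $\nu(x) = 0$, and it implies $\nu_{1/2}(x) = 0$.

If $K(G) \ne \emptyset$, it follows that $\mathcal{I}^* = -1$ and that the optimal endpoints project onto $K(G)$. As
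$\mathcal{I} \ge -1$ on $\mathcal{A}$, the penalty function is exact.

If $K(G) = \emptyset$, then $\mathcal{I}^* > -1$. Take an optimal solution and multiply $1 + u''$ by
$1 - \varepsilon$, where $0 < \varepsilon < 1$. The cost decreases by $h = \varepsilon (1 + \mathcal{I}^*) > 0$, and
the only state that changes is $\gamma$. Now $\gamma(1) \le N h$, whence
$\gamma(t) - 5N(1 - t) \le N (h - (1 - t))$. The penalty term is therefore at most $N h^{1 + 1/p}$. For any $\lambda$
we get $\Psi_{\lambda} < \mathcal{I}^*$ when $h$ is small.

For the last claim, let $G$ contain the constant $-1$ if a given program halts, and be empty otherwise. Then
$\Psi_{\lambda}$ is exact if and only if the program does not halt.
\end{proof}

State constraints can also be traded for a single endpoint condition. The right-hand side of the resulting system is
continuously differentiable, as in the free-endpoint theorem of \cite{DF}.

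\begin{corollary}
In the problems $(\mathcal{P}_a)$ of Theorem~\ref{Thm_Penalty}, replace the state constraints by
$$
  \dot{\zeta} = \sum_i \max\{ 0, (Cx)_i \}^2, \qquad \zeta(0) = 0, \qquad \zeta(1) = 0.
$$
Let the penalty term be the $L^p$ norm of the residual of the differential equations plus $|\zeta(1)|$. Then statements
1 and 2 of that theorem remain true.
\end{corollary}

\begin{proof}
The feasible controls and the optimal value are unchanged. The trajectory used to derive \eqref{Necessary} now has
zero residual and $\zeta(1) \le y_2^2 \le y_2$. So exactness still implies \eqref{Necessary}, and parts 1 and 2 of the
proof apply.
\end{proof}

\section{Conclusions}

Convexity and compactness are the only restrictions on the shape of the reachable set of a linear time-invariant system
with bounded controls and linear state constraints. For rational data the only further restriction is that the defining
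inequalities can be listed. Consequently, the theorems of Hoffman and Warga have no counterpart in optimal control,
even for linear problems with $A^2 = 0$.

These results complement the sufficient conditions of \cite{DF,D2}. Assumptions such as Slater's condition cannot be
removed by a better choice of the penalty function, and no algorithmically verifiable sufficient condition covers all
cases in which the standard penalty function is exact. Our systems have many states, controls and constraints, and we
have not tried to reduce their number. We do not know whether a fractional power of the penalty term is always exact
when there is only one control or only one state constraint.

\section*{Appendix A. The Proof of Theorem~\ref{Thm_Main}}

The proof rests on two lemmas, which are established in Appendix~B. The first one shows that linear constraints can
force two controls to switch infinitely often in a prescribed order. These controls serve as a clock. The second one
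describes $K(G)$ by an infinite chain of identical linear inequalities. We use the clock to check one link of the chain
in each of its cycles.

Let $\mathcal{Z}$ be the set of all $z \in W^{2, \infty}(0, 1)$ with $z(0) = \dot{z}(0) = 0$ and $|\ddot{z}| \le 1$.
For $z, \psi \in \mathcal{Z}$ define
$$
  \chi_0 = 1 - \ddot{\psi}, \qquad \chi_1 = 1 - \ddot{z}, \qquad \chi_2 = 1 + \ddot{\psi}, \qquad
  \chi_3 = 1 + \ddot{z}.
$$
The index of $\chi_j$ is read modulo $4$. Note that $\chi_j \ge 0$ and $\chi_j + \chi_{j + 2} = 2$.

\begin{lemma} \label{Lem_Clock}
There exist $t_* \in (1/2, 1)$, $L > 0$, functions $z^*, \psi^* \in \mathcal{Z}$ vanishing on $[0, t_*]$, and disjoint
closed intervals $I_0, I_1, \ldots \subset (t_*, 1]$ with the following properties. The intervals are ordered from
right to left and converge to $t_*$, one has $1 \in I_0$, and the length of $I_j$ is at least $3^{-j} / L$. Let $H_j$
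be the convex hull of $I_j \cup I_{j + 1}$ for $j \ge 0$, let $H_{-1} = I_0$, and put
$$
  \mathcal{D}(z, \psi) = \int_{t_*}^1 \big( |z| + |\psi| \big) \, dt - \frac{\dot{\psi}(1)}{24}
  + \Big| z(1) - \frac{1}{24} \Big| + |\dot{z}(1)|.
$$
Then:
\begin{enumerate}
\item $z^*(1) = 1/24$, $\dot{z}^*(1) = 0$ and $\mathcal{D}(z^*, \psi^*) = 0$;

\item $\int_{H_j} \chi_j \, dt \le L \, 9^j \, \mathcal{D}(z, \psi)$ for all $z, \psi \in \mathcal{Z}$ and $j \ge -1$,
and in particular $\mathcal{D} \ge 0$;

\item if $\mathcal{D}(z, \psi) = 0$, then $\ddot{z} = \ddot{z}^*$ and $\ddot{\psi} = \ddot{\psi}^*$ a.e.\ on
$(t_*, 1)$.
\end{enumerate}
\end{lemma}

Put $\Lambda = 3^{17}$. Given matrices $E_0$, $E$, $F$, vectors $b_0$, $b$, and $\varepsilon \ge 0$, we call a sequence
$\xi_0, \xi_1, \ldots \in \mathbb{R}^D$ an $\varepsilon$\textit{-chain} if $\sup_n \Lambda^{-n} |\xi_n| < + \infty$ and
$$
  E_0 \xi_0 \le b_0 + \varepsilon \one, \qquad
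  E \xi_n + F \xi_{n + 1} \le b + \varepsilon \Lambda^n \one \quad \forall n \ge 0.
$$

\begin{lemma} \label{Lem_Chain}
Let $G$ be a c.e.\ family of rational affine functions on $\mathbb{R}^k$. There exist $D > k$, rational $E_0$, $E$,
$F$, $b_0$, $b$, a point $\overline{\xi} \in \mathbb{R}^{D - k}$ and $R \ge 1$ such that:
\begin{enumerate}
\item for every $y \in K(G)$ there is a $0$-chain with $\xi_0 = (y, \overline{\xi})$ and $|\xi_n| \le R \, 3^n$;

\item every $0$-chain has $\xi_0 \in K(G) \times \{ \overline{\xi} \}$;

\item for every $g \in G$ there is $L_g > 0$ such that $g(\pi \xi_0) \ge - L_g \varepsilon$ for all
$\varepsilon \ge 0$ and all $\varepsilon$-chains.
\end{enumerate}
\end{lemma}

In Steps 1--4 we fix a c.e.\ family $G$. We construct a rational system, depending on $G$, whose reachable set is
$K(G) \times \{ \overline{x} \}$ and which satisfies \eqref{LinearError}. Step 5 removes the dependence on $G$.

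\medskip
\noindent\textbf{Step 1. The system.} Take the data of Lemma~\ref{Lem_Chain}. Introduce scalar states $z$, $\dot{z}$,
$\psi$, $\dot{\psi}$, $\alpha$, $\zeta$, and two vector states $r = (\widehat{r}, r_{\circ})$ and
$r' = (\widehat{r}\,', r'_{\circ})$ in $\mathbb{R}^D \times \mathbb{R}$. All of them start at zero and obey
$$
  \ddot{z} = u_1, \quad \ddot{\psi} = u_2, \quad \dot{\alpha} = 2 u_3, \quad \dot{\zeta} = 1 + u_4, \quad
  \dot{r} = 2 M u_5, \quad \dot{r}' = 2 M u_6.
$$
Here $u_5$, $u_6$ are vector controls, and the integer $M$ will be chosen in Step 2. Put $\theta = 3^{-5}$ and define
the linear map
$$
  P(r, r') = \big( E \widehat{r} + \theta^{-1} F \widehat{r}\,' - r_{\circ} b, \ \ r'_{\circ} - \theta r_{\circ}, \ \
  \theta r_{\circ} - r'_{\circ} \big).
$$
We impose the following constraints, each of which is a finite system of rational linear inequalities:
\begin{gather}
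  |z| + |\psi| \le \alpha, \quad \alpha \le \dot{\zeta}, \quad
  z(1) = \frac{1}{24}, \quad \dot{z}(1) = 0, \quad \zeta(1) \le \frac{\dot{\psi}(1)}{24}, \label{C_Clock} \\
  |\dot{r}| \le M \min\{ \chi_0, \chi_1 \}, \qquad |\dot{r}'| \le M \min\{ \chi_2, \chi_3 \}, \label{C_Hold} \\
  |r - r'| \le M (\chi_3 + \chi_0), \qquad P(r, r') \le M (\chi_1 + \chi_2) \one, \label{C_Check} \\
  r_{\circ}(1) = 1, \qquad E_0 \widehat{r}(1) \le b_0. \label{C_Start}
\end{gather}

The first inequality in \eqref{C_Clock} is a state constraint, and the terminal constraints are handled by
Remark~\ref{Rem_Terminal}. Each remaining scalar inequality has the form $\ell \le 0$, where $\ell$ is affine in
$\alpha$, $r$, $r'$ and the controls. For each of them choose an integer $N$ with $|\ell| \le 2N$ along all
trajectories. Then replace the inequality by a new control $u_{\ell}$, a new state $w_{\ell}$, and the conditions
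$$
  \dot{w}_{\ell} = \ell + N (1 + u_{\ell}), \qquad w_{\ell}(0) = 0, \qquad \pm w_{\ell}(t) \le 0.
$$
One can achieve $w_{\ell} \equiv 0$ if and only if $\ell \le 0$ a.e. Moreover, since $\ell \le \dot{w}_{\ell}$, every
trajectory satisfies
\begin{equation} \label{Integrated}
  \int_{t'}^{t''} \ell \, dt \le 2 \nu_{1/2}(x), \qquad \frac{1}{2} \le t' \le t'' \le 1.
\end{equation}

We have obtained a rational system of the form \eqref{System}--\eqref{StateConstr}. The derivatives of the states $1$,
$\dot{z}$, $\dot{\psi}$, $\alpha$, $r$, $r'$ depend only on the controls. The derivatives of the other states depend
only on these states and the controls. Therefore $A^2 = 0$.

\medskip
\noindent\textbf{Step 2. From chains to trajectories.} Let $y \in K(G)$, and take the chain from the first statement of
Lemma~\ref{Lem_Chain}. The vectors $\eta_n = \theta^n (\xi_n, 1)$ satisfy
$$
  |\eta_n| \le R \, 3^{-4n}, \qquad P(\eta_n, \eta_{n + 1}) \le 0.
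$$
Put $z = z^*$, $\psi = \psi^*$ and $\alpha = \dot{\zeta} = |z^*| + |\psi^*|$. The last function is $2$-Lipschitz and
takes values in $[0, 2]$, so the corresponding controls are admissible. By Lemma~\ref{Lem_Clock}, the constraints
\eqref{C_Clock} hold, and
\begin{equation} \label{Phases}
  \chi_j = 0, \quad \chi_{j + 2} = 2 \quad \text{a.e. on } H_j.
\end{equation}
On $[0, t_*]$ all $\chi_j$ are equal to $1$.

Define $r$ and $r'$ backwards in time, starting from $r(1) = r'(1) = \eta_0$. Across $I_{4n + 1}$ let $r'$ move
affinely from $\eta_n$ to $\eta_{n + 1}$, and across $I_{4n + 3}$ let $r$ do the same. Elsewhere on $(t_*, 1]$ these
functions do not move, and on $[0, t_*]$ they are zero. By the bounds on $|\eta_n|$ and on the lengths of the
intervals, $r$ and $r'$ are Lipschitz with a constant independent of $y$. Choose $M$ so that $|\dot{r}|$, $|\dot{r}'|$,
$|r - r'|$ and $|P(r, r')|$ do not exceed $2M$ for any $y$.

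The constraints \eqref{C_Start} are clear, and the others follow from \eqref{Phases}. Indeed, $\chi_0 = \chi_1 = 2$ on
$I_{4n + 3}$ and $\chi_2 = \chi_3 = 2$ on $I_{4n + 1}$, which gives \eqref{C_Hold}. The functions $r$ and $r'$ differ
only on the sets $H_{4n + 1} \cup H_{4n + 2}$, where $\chi_3 + \chi_0 \ge 2$. Finally, $\chi_1 + \chi_2 \ge 2$ on
$[0, t_*]$, on $H_{4n}$ and on $H_{4n + 3}$. Any other point lies between $I_{4n + 3}$ and $I_{4n + 1}$ for some $n$,
and there $(r, r') = (\eta_n, \eta_{n + 1})$. This gives \eqref{C_Check}. We have constructed a feasible trajectory with
$\widehat{r}(1) = (y, \overline{\xi})$.

\medskip
\noindent\textbf{Step 3. From trajectories to chains.} Take any trajectory and put $\varepsilon = \nu_{1/2}(x)$. In
this step the constants in $O(\cdot)$ depend neither on the trajectory nor on $n$ and $j$. By \eqref{C_Clock},
\eqref{Integrated} and $\zeta(t_*) \ge 0$,
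$$
  \int_{t_*}^1 \big( |z| + |\psi| \big) \, dt \le \int_{t_*}^1 \alpha \, dt + \varepsilon
  \le \zeta(1) + 3 \varepsilon \le \frac{\dot{\psi}(1)}{24} + 4 \varepsilon.
$$
Thus $\mathcal{D}(z, \psi) \le 6 \varepsilon$, and $\int_{H_j} \chi_j \, dt = O(9^j \varepsilon)$ by
Lemma~\ref{Lem_Clock}.

Apply \eqref{Integrated} to the constraints \eqref{C_Hold}. It shows that the oscillation of $r$ on the interval
$H_{4n} \cup H_{4n + 1}$, which contains $I_{4n}$ and $I_{4n + 2}$, is $O(3^{8n} \varepsilon)$. The same is true for
$r'$ on $H_{4n + 2} \cup H_{4n + 3}$, which contains $I_{4n + 2}$ and $I_{4n + 4}$.

Write $[f]_j$ for the mean value of $f$ over $I_j$, and recall that $I_j \subseteq H_{j - 1} \cap H_j$. Apply
\eqref{Integrated} to the constraints \eqref{C_Check} and divide by the length of the interval. This gives
$$
  \big| [r]_{4n + 4} - [r']_{4n + 4} \big| = O(3^{12n} \varepsilon), \qquad
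  P\big( [r]_{4n + 2}, [r']_{4n + 2} \big) \le O(3^{12n} \varepsilon) \one.
$$
Now let $\eta_n$ be the value of $r$ at the right end of $I_{4n}$, so that $\eta_0 = r(1)$. Up to errors
$O(3^{12n} \varepsilon)$, the vector $[r]_{4n + 2}$ equals $\eta_n$, and the four vectors $[r']_{4n + 2}$,
$[r']_{4n + 4}$, $[r]_{4n + 4}$, $\eta_{n + 1}$ coincide. Hence
$$
  P(\eta_n, \eta_{n + 1}) \le O(3^{12n} \varepsilon) \one.
$$
The last two components of this inequality and \eqref{C_Start} show, by induction, that the last coordinate of
$\eta_n$ is $\theta^n + O(3^{12n} \varepsilon)$. Therefore the vectors $\xi_n = \theta^{-n} \widehat{\eta}_n$ satisfy
$$
  E_0 \xi_0 \le b_0 + \varepsilon \one, \qquad E \xi_n + F \xi_{n + 1} \le b + O(3^{17n} \varepsilon) \one, \qquad
  |\xi_n| \le 2M \, 3^{5n}.
$$
So they form an $O(\varepsilon)$-chain with $\xi_0 = \widehat{r}(1)$. Order the states so that $\widehat{r}$ comes
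first. Then \eqref{LinearError} follows from the third statement of Lemma~\ref{Lem_Chain}.

\medskip
\noindent\textbf{Step 4. The reachable set.} Consider a feasible trajectory. Step 3 with $\varepsilon = 0$ gives
$r(1) \in K(G) \times \{ (\overline{\xi}, 1) \}$, and by Step 2 every such point occurs. It remains to check that the
terminal values of the other states are fixed. By \eqref{C_Clock},
$$
  \int_0^1 \big( |z| + |\psi| \big) \, dt \le \int_0^1 \alpha \, dt \le \zeta(1) \le \frac{\dot{\psi}(1)}{24}.
$$
Since $\mathcal{D} \ge 0$, all these inequalities are equalities, $\mathcal{D}(z, \psi) = 0$, and $z = \psi = 0$ on
$[0, t_*]$. By Lemma~\ref{Lem_Clock}, $z = z^*$ and $\psi = \psi^*$. Hence $\alpha = |z^*| + |\psi^*|$, and $\zeta(1)$
is fixed too. Further, $\chi_3 = \chi_0 = 0$ on $I_0$, so $r'(1) = r(1)$ by \eqref{C_Check}. All $w_{\ell}$ vanish.
Using $r' - r$ as a state variable in place of $r'$, we obtain
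$\mathcal{R}(x_0) = K(G) \times \{ \overline{x} \}$.

\medskip
\noindent\textbf{Step 5. One system for all sets.} Let $g_1, g_2, \ldots$ be a computable list of all rational affine
functions on $\mathbb{R}^k$. Let $N_j$ be the sum of the absolute values of all coefficients of $g_j$, so that
$|g_j| \le N_j$ on $[-1, 1]^k$. For $v \in \mathbb{R}^2$ and a set $S$ of positive integers put
$$
  T_{a'}(v) = v_2 - 2 a' v_1 + (a')^2, \qquad a(S) = \sum_{i \in S} 2 \cdot 3^{-i} \in [0, 1].
$$
Then $T_{a'}(a, a^2) = (a - a')^2$. If $j$ belongs to exactly one of the sets $S$ and $S'$, then
$|a(S) - a(S')| \ge 3^{-j}$. Let $\widehat{G}$ be the c.e.\ family of the following functions of
$(y, v) \in \mathbb{R}^{k + 2}$:
\begin{align}
  &g_j(y) + 9^j N_j T_{a(S')}(v), && S' \text{ finite}, \ j \in S', \label{TypeOne} \\
  &g_j(y) + 4^{e + 1} N_j T_{- 2^{-e}}(v), && e \ge 0, \ j \in \mathcal{W}_e. \label{TypeTwo}
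\end{align}
Apply Steps 1--4 to $\widehat{G}$, with $k + 2$ in place of $k$. Add two constant states with initial values $a$ and
$a^2$, and terminal constraints equating them with $v_1$ and $v_2$. The matrices do not depend on $a \in [-1, 1]$. The
reachable set is the product of a single point and the set
$$
  K_a = \{ y \mid (y, a, a^2) \in K(\widehat{G}) \}.
$$

Let $a = a(S)$ and $v = (a, a^2)$. The functions \eqref{TypeTwo}, and the functions \eqref{TypeOne} with $j \notin S$,
are nonnegative on the whole cube, since their second term is at least $N_j$. For $j \in S$ the infimum of the
functions \eqref{TypeOne} over $S'$ equals $g_j(y)$, as one sees by taking initial segments of $S$. Thus
$K_a = K(\{ g_j \mid j \in S \})$. Every compact convex subset of the cube is obtained in this way, which proves the
first statement of the theorem.

Let $a = - 2^{-e}$ and $v = (a, a^2)$. Then the second term is at least $N_j$ in all functions \eqref{TypeOne}. The
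same holds in the functions \eqref{TypeTwo} with an index $e' \ne e$, because $|2^{-e} - 2^{-e'}| \ge 2^{-e' - 1}$.
Thus $K_a = K(G)$ for $G = \{ g_j \mid j \in \mathcal{W}_e \}$. Every c.e.\ family has this form, and $e$ can be
computed from a program listing it. Finally, the endpoint of any trajectory satisfies
$|v - (a, a^2)| \le \nu_{1/2}(x)$, so that $T_a(v) \le 3 \nu_{1/2}(x)$. Hence the estimate \eqref{LinearError} for the
function \eqref{TypeTwo} implies the same estimate, with a larger constant, for $g_j$. This proves the second
statement. \qed

\section*{Appendix B. Chattering Controls and Counter Machines}

The function $z^*$ in Lemma~\ref{Lem_Clock} is the classical chattering solution of Fuller's problem with the cost
$\int |z| \, dt$, run backwards in time (see \cite{Fuller,Marchal}). The function $\psi^*$ solves the dual problem, and
$\mathcal{D}$ measures the duality gap. We verify all the properties directly.

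\begin{proof}[Proof of Lemma~\ref{Lem_Clock}]
Define $\sigma \in (1/3, 1/2)$ by $\sigma + \sigma^{-1} = 1 + \sqrt{5}$. Put $\rho = \sigma^2$ and
$s_0 = 2 \rho / (1 + \rho)$. Then $\rho < 2 s_0 / 3$ and $\sigma / s_0 = (1 + \sqrt{5}) / 2$. On $[\rho, 1]$ let
$$
  Z(s) = \frac{s^2}{2} - s_0 s + \frac{\rho^2}{1 + \rho^2}.
$$
Substitution gives $Z(\rho) = - \rho^2 Z(1)$ and $Z'(\rho) = - \rho Z'(1)$. So the rule $Z(\rho s) = - \rho^2 Z(s)$
for $s > 0$, together with $Z(s) = 0$ for $s \le 0$, extends $Z$ to a function on $\mathbb{R}$ with a Lipschitz
derivative and with $|Z''| = 1$ a.e.\ on $(0, + \infty)$. Next,
$$
  \frac{Z(\sigma)}{\rho} = \frac{1}{2} - \frac{2}{\sigma + \sigma^{-1}} + \frac{1}{(\sigma + \sigma^{-1})^2 - 2}
  = \frac{1}{2} - \frac{\sqrt{5} - 1}{2} + \frac{\sqrt{5} - 2}{2} = 0.
$$
Since $s_0 < \sigma$, the function $Z$ is positive on $(\sigma, 1]$. Hence it is negative on $(\sigma^3, \rho]$ and, by
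convexity, on $[\rho, \sigma)$. It follows that
$$
  \sign Z(s) = Z''(\sigma s) \quad \text{for a.e. } s.
$$
Indeed, this holds on $(\rho, 1)$, and both sides change sign when $s$ is replaced by $\rho s$.

Put $\gamma = \sqrt{12} (\sigma - s_0)$, and define $t_*$ by
$1 - t_* = s_0 / \gamma = 1 / (\sqrt{3} (\sqrt{5} - 1)) < 1/2$. With $s = \gamma (t - t_*)$ let
$$
  z^*(t) = - \gamma^{-2} Z(s), \qquad \psi^*(t) = - (\gamma \sigma)^{-2} Z(\sigma s).
$$
Since $Z'(s_0) = 0$ and $Z(s_0) = - (\sigma - s_0)^2 / 2$, we have $z^*(1) = 1/24$ and $\dot{z}^*(1) = 0$. The identity
for $\sign Z$ gives
\begin{equation} \label{Extremal}
  \ddot{z}^* = - \sign \psi^*, \qquad \ddot{\psi}^* = \sign z^* \quad \text{a.e.}
\end{equation}
For all $z, \psi \in \mathcal{Z}$, integration by parts yields
\begin{equation} \label{Wronskian}
  \int_0^1 \big( z \ddot{\psi} - \psi \ddot{z} \big) \, dt = z(1) \dot{\psi}(1) - \psi(1) \dot{z}(1).
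\end{equation}
For the pair $(z^*, \psi^*)$ this reads $\int_0^1 (|z^*| + |\psi^*|) \, dt = \dot{\psi}^*(1) / 24$, which proves the
first statement.

Now let $z, \psi \in \mathcal{Z}$ be arbitrary. Use \eqref{Extremal}, and then \eqref{Wronskian} for the pairs
$(z, \psi^*)$ and $(z^*, \psi)$:
\begin{align*}
  &\int_0^1 \Big( |\psi^*| \, |\ddot{z} - \ddot{z}^*| + |z^*| \, |\ddot{\psi} - \ddot{\psi}^*| \Big) \, dt
  = \frac{\dot{\psi}^*(1)}{24} + \int_0^1 \big( \psi^* \ddot{z} - z^* \ddot{\psi} \big) \, dt \\
  &\qquad = \int_{t_*}^1 \big( z \ddot{\psi}^* - \psi \ddot{z}^* \big) \, dt - \frac{\dot{\psi}(1)}{24}
  + \Big( \frac{1}{24} - z(1) \Big) \dot{\psi}^*(1) + \psi^*(1) \dot{z}(1) \le \mathcal{D}(z, \psi).
\end{align*}
In the last inequality we used $|\psi^*(1)| \le 1$ and $|\dot{\psi}^*(1)| \le 1$. As $z^*$ and $\psi^*$ are nonzero
a.e.\ on $(t_*, 1)$, the third statement follows.

Let $I_j$ be the set of those $t$ for which $s \in \sigma^j [2 s_0 / 3, s_0]$. These intervals are disjoint, and the
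length of $I_j$ is $(1 - t_*) \sigma^j / 3$. On $H_j$, $j \ge -1$, the number $\sigma^{-j} s$ belongs to
$[2 s_0 \sigma / 3, s_0]$. This is a compact subset of $(\sigma^3, \sigma)$, where $Z < 0$. By the scaling rule and
$\sigma > 1/3$, there exists $c_0 > 0$ such that for all $i \ge 0$
$$
  (-1)^i z^* \ge c_0 9^{-2i} \ \text{ on } H_{2i}, \qquad
  (-1)^i \psi^* \ge c_0 9^{-(2i - 1)} \ \text{ on } H_{2i - 1}.
$$
By \eqref{Extremal}, on $H_j$ the function $\chi_j$ equals $|\ddot{\psi} - \ddot{\psi}^*|$ for even $j$ and
$|\ddot{z} - \ddot{z}^*|$ for odd $j$. The integral inequality above now gives the second statement.
\end{proof}

A \textit{counter machine} has finitely many counters with nonnegative integer values and finitely many numbered
instructions of two kinds. An increment adds $1$ to a specified counter and jumps to a specified instruction. A test
jumps to one instruction if a specified counter is zero, and otherwise subtracts $1$ from that counter and jumps to
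another instruction. Counter machines compute all computable functions \cite[Chapters~11 and 14]{Minsky}.

\begin{proof}[Proof of Lemma~\ref{Lem_Chain}]
\textbf{Part 1. A machine that lists the inequalities.} We may add the constant $1$ to $G$ and multiply its elements by
positive integers. So we can assume that $G$ is the range of a computable sequence $g_1, g_2, \ldots$ of functions with
integer coefficients. Put $g_0 = 0$, and let $\ell_1, \ldots, \ell_{2k + 2}$ be the functions $\pm y_i$ and $\pm 1$.

Write $g_{i + 1} - g_i$ as a sum of $N \ge 1$ of the functions $\ell_j$. To pass from $g_i$ to $g_{i + 1}$, first add
the constant $1$ a total of $N$ times, then add these $N$ functions, and then add $-1$ a total of $N$ times. All
intermediate sums are nonnegative on $K(G)$, because $|\ell_j| \le 1$ there. We obtain an infinite computable sequence
$j_1, j_2, \ldots$ such that the partial sums of $\ell_{j_1} + \ell_{j_2} + \ldots$ are nonnegative on $K(G)$ and
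include every $g_i$.

Take a counter machine that starts with zero counters, computes $j_1, j_2, \ldots$ in turn, and increments counter
number $j_i$ after computing $j_i$. Counters $1, \ldots, 2k + 2$ are not used for anything else. We may assume that the
machine starts at instruction $1$ and that this instruction increments an otherwise unused counter.

Encode the configuration after $n$ steps by a vector $\mu^*_n \ge 0$ with three groups of components. The first group
consists of the numbers $\iota_i \in \{ 0, 1 \}$ indicating the current instruction. The second consists of the values
$N_j$ of the counters. The third contains the number $(\iota_i - N_j)_+$ for every instruction $i$ that tests a counter
$j$. This number is $1$ if that instruction is current and the counter is zero, and is $0$ otherwise. The first two
groups of $\mu^*_{n + 1}$ are nonnegative and depend linearly on $\mu^*_n$. Hence the third group consists of positive
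parts of linear functions of $\mu^*_n$. So there is an integer matrix $W$ such that
\begin{equation} \label{Recursion}
  \mu^*_0 = e_1, \qquad \mu^*_{n + 1} = (W \mu^*_n)_+, \qquad |\mu^*_n| \le n + 1,
\end{equation}
where $e_1$ is the first basis vector.

\textbf{Part 2. The chain.} Choose a rational $\beta \in (0, 1 / (2 \Lambda)]$ such that $\beta |W^T q| \le |q| / 4$
for all $q$. Let $\xi_n = (y_n, w_n, \mu_n, q_n, h_n)$, where $y_n \in \mathbb{R}^k$, the vectors $\mu_n$ and $q_n$
have the dimension of $\mu^*_n$, and $w_n$, $h_n$ are scalars. Abbreviate
$$
  \delta_n = \one + \beta W^T q_{n + 1} - q_n.
$$
For $1 \le j \le 2k + 2$ let $\Delta_{n, j}$ be the component of $\mu_{n + 1} - \mu_n$ that corresponds to counter $j$.
The data $E_0$, $b_0$ express the conditions
\begin{equation} \label{Ch_Initial}
  |y_0| \le 1, \qquad w_0 = 0, \qquad \mu_0 = e_1, \qquad q_0 = h_0 e_1.
\end{equation}
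The data $E$, $F$, $b$ express the conditions
\begin{gather}
  \mu_n \ge 0, \quad \mu_{n + 1} \ge W \mu_n, \quad q_n \ge 0, \quad \delta_n \ge 0, \quad
  h_n = \langle \one, \mu_n \rangle + \beta h_{n + 1}, \label{Ch_Machine} \\
  y_{n + 1} = y_n, \qquad w_n \ge 0, \qquad |w_{n + 1} - w_n| \le \sum_j \Delta_{n, j}, \label{Ch_Sum1} \\
  |w_{n + 1} - w_n - \ell_j(y_n)| \le 2 (1 - \Delta_{n, j}), \qquad 1 \le j \le 2k + 2. \label{Ch_Sum2}
\end{gather}
For sequences $\mu$ and $q$ define
$$
  \Gamma(\mu, q) = \sum_{n \ge 0} \beta^n \Big( \langle \delta_n, \mu_n \rangle
  + \beta \langle q_{n + 1}, \mu_{n + 1} - W \mu_n \rangle \Big).
$$
The expression in brackets equals
$\langle \one, \mu_n \rangle + \beta \langle q_{n + 1}, \mu_{n + 1} \rangle - \langle q_n, \mu_n \rangle$. If one of
the two sequences is $O(n + 1)$ and the other is $O(\Lambda^n)$, then the series converges absolutely and telescopes:
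\begin{equation} \label{Gap}
  \Gamma(\mu, q) = \sum_{n \ge 0} \beta^n \langle \one, \mu_n \rangle - \langle q_0, \mu_0 \rangle.
\end{equation}

\textbf{Part 3. Existence of chains.} Let $D_n$ be the diagonal matrix whose $i$-th diagonal entry is $1$ if
$\mu^*_{n, i} > 0$ and $0$ otherwise. By the contraction principle, the backward equation
$$
  q^*_n = D_n \big( \one + \beta W^T q^*_{n + 1} \big), \qquad n \ge 0,
$$
has a bounded solution, and $|q^*_n| \le 4/3$. All components of $\one + \beta W^T q^*_{n + 1}$ are then at least
$2/3$. Consequently,
\begin{equation} \label{Strict}
\begin{aligned}
  \mu^*_{n, i} > 0 \ &\implies \ q^*_{n, i} \ge 2/3, \quad \delta^*_{n, i} = 0, \\
  \mu^*_{n, i} = 0 \ &\implies \ q^*_{n, i} = 0, \quad \delta^*_{n, i} \ge 2/3.
\end{aligned}
\end{equation}
Together with \eqref{Recursion} this gives $\Gamma(\mu^*, q^*) = 0$. Put
$h^*_n = \sum_{i \ge 0} \beta^i \langle \one, \mu^*_{n + i} \rangle$. Then \eqref{Gap} and \eqref{Strict} show that
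$q^*_0 = h^*_0 e_1$.

Given $y \in K(G)$, put $y_n = y$. Let $w_n$ be the sum of the values $\ell_j(y)$ over all increments of the counters
$j \le 2k + 2$ made in the first $n$ steps. By Part 1, $w_n \ge 0$. At most one counter changes in each step and
$|\ell_j(y)| \le 1$, so the remaining inequalities in \eqref{Ch_Sum1} and \eqref{Ch_Sum2} hold too. Thus
$(y, w_n, \mu^*_n, q^*_n, h^*_n)$ is a $0$-chain, and it is $O(n + 1)$ uniformly in $y$. This proves the first
statement with $\overline{\xi} = (0, e_1, h^*_0 e_1, h^*_0)$.

\textbf{Part 4. Arbitrary chains.} Take an $\varepsilon$-chain. The constants in $O(\varepsilon)$ below do not depend
on the chain or on $\varepsilon$, while those in $O_n(\varepsilon)$ may depend on $n$. Since $\beta \Lambda \le 1/2$
and $\beta^n h_n \to 0$, summing the last relation in \eqref{Ch_Machine} with weights $\beta^n$ gives
$$
  \sum_{n \ge 0} \beta^n \langle \one, \mu_n \rangle = h_0 + O(\varepsilon).
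$$
Hence, by \eqref{Gap} and \eqref{Ch_Initial},
$$
  \Gamma(\mu, q^*) + \Gamma(\mu^*, q) = h_0 - h^*_0 \mu_{0, 1} + h^*_0 - q_{0, 1} + O(\varepsilon) = O(\varepsilon).
$$
Expand both series on the left into scalar terms. Each term with index $n$ is $\beta^n$ or $\beta^{n + 1}$ times a
product of two factors. The starred factor is nonnegative and is $O(n + 1)$. The other factor is at least
$- \varepsilon \Lambda^{n + 1}$ by \eqref{Ch_Machine}. So the negative parts of all terms add up to $O(\varepsilon)$.
As the total is $O(\varepsilon)$, the absolute values of all terms also add up to $O(\varepsilon)$.

Apply this to the terms of $\Gamma(\mu, q^*)$ and use \eqref{Strict}. If $\mu^*_{n + 1, i} > 0$, then
$\mu_{n + 1, i} = (W \mu_n)_i + O_n(\varepsilon)$. If $\mu^*_{n + 1, i} = 0$, then
$\mu_{n + 1, i} = O_n(\varepsilon)$. By \eqref{Recursion} and induction,
$$
  \mu_n = \mu^*_n + O_n(\varepsilon).
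$$
Also $y_n = y_0 + O_n(\varepsilon)$. If the machine increments a counter $j \le 2k + 2$ in step $n + 1$, then
\eqref{Ch_Sum2} gives $w_{n + 1} - w_n = \ell_j(y_0) + O_n(\varepsilon)$. Otherwise \eqref{Ch_Sum1} gives
$w_{n + 1} - w_n = O_n(\varepsilon)$. Therefore for every $g \in G$ there is an index $n$, independent of the chain,
such that $w_n = g(y_0) + O_n(\varepsilon)$. Since $w_n \ge - \varepsilon \Lambda^n$, the third statement follows.

For $\varepsilon = 0$ we obtain $y_0 \in K(G)$, $\mu = \mu^*$ and $h_0 = h^*_0$. By \eqref{Ch_Initial},
$\xi_0 = (y_0, \overline{\xi})$, which proves the second statement.
\end{proof}

\end{document}
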